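Claude

*Autonomous unpublished manuscript*

UDC: 519.658.4, 519.21

# The Minimal Lipschitz ε-Constant of a Wiener Path Is Piecewise Linear: Counting Its Pieces

Every function continuous on a compact interval satisfies Vanderbei's ε-Lipschitz condition with some minimal constant $l(\varepsilon)$. In their extension of Strongin's algorithm, Zabotin and Chernyshevskij estimate this constant from below by a maximum over pairs of trial points. We ask whether finitely many pairs can give $l(\varepsilon)$ exactly on a whole range of values of ε, and how many are needed. For a differentiable function this is impossible, apart from a trivial case. It is also impossible for a continuous function that is typical in the sense of Baire. For the standard Wiener process on $[0;1]$ the answer is different. Almost surely $l$ is piecewise linear, and the number of its pieces to the right of ε is
$$\frac{4}{3\sqrt\pi}\ln^{3/2}\frac1\varepsilon+2\ln\frac1\varepsilon+O\Big(\ln^{3/4+\alpha}\frac1\varepsilon\Big),\qquad \varepsilon\to0,$$
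for every $\alpha>0$. These few pairs are hard to find. With $\varepsilon^{-\beta}$ trials of a Wiener path, $0<\beta\le2$, the best sequential choice of points brings the estimate to the fraction $\beta/2$ of $l(\varepsilon)$, asymptotically in probability.

Keywords: ε-Lipschitz functions, Strongin's algorithm, Wiener process, concave majorant, modulus of continuity

## Introduction

R. J. Vanderbei [Vanderbei, 1999] brought continuous functions within reach of Lipschitz optimization. For $f$ continuous on $[0;1]$ and $\varepsilon>0$, there is a constant $L$ with $|f(t)-f(s)|\le L|t-s|+\varepsilon$ for all $s,t$. If $R=\max f-\min f>0$, the smallest such constant is
$$l(\varepsilon)=\max_{0\le s<t\le1}\frac{|f(t)-f(s)|-\varepsilon}{t-s},\qquad 0<\varepsilon\le R. \tag{1}$$

Explicit formulas for (1) are available for some elementary functions. To do without them, V. I. Zabotin and P. A. Chernyshevskij [Zabotin, Chernyshevskij, 2019] extended Strongin's algorithm using the lower estimate
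$$l_k(\varepsilon)=\max_{u_j<u_i}\frac{|f(u_i)-f(u_j)|-\varepsilon}{u_i-u_j}, \tag{2}$$
where $u_0,\dots,u_k$ are the trial points. They name nowhere differentiable functions as one reason to go beyond the Lipschitz class.

As a function of ε, the estimate (2) is a broken line. Can it coincide with (1) on an entire interval $[\varepsilon;R]$, and how many pairs of points does this take? Proposition 1 shows that for differentiable functions and for Baire-typical functions it cannot, except trivially.

The main result, Proposition 2, concerns the Wiener process, a standard random model of an objective function (see, e.g., [Calvin et al., 2017]). Here finitely many pairs almost surely suffice, and we find two terms of the asymptotics of their least number. Proposition 3 determines how close (2) can come to (1) on a Wiener path within a polynomial budget of trials.

The closest earlier results are the following.

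- For the Wiener process, the relation $l(\varepsilon)\sim\varepsilon^{-1}\ln(1/\varepsilon)$ follows from Lévy's modulus of continuity and is not new.
- The inverse of $l$ at one fixed point is expressed through maximal increases of a process with drift. Such quantities are studied in [Karlin, Dembo, 1992; Salminen, Vallois, 2007; Faggionato, 2009]. Our question involves all drifts at once.
- The concave majorant of the path itself is polygonal, with a logarithmic count of faces [Groeneboom, 1983; Pitman, Ross, 2012]. This corresponds to holding one point of the pair fixed.
- For arbitrary data, the bound on constrained Minkowski sums in [Bernholt et al., 2009] implies that (2) has $O(k)$ pieces.

To our knowledge, the pieces of (1) for a random function have not been counted before. The mechanism behind our leading term is the one that gives the convex hull of $n$ Gaussian points in the plane about $\sqrt{\ln n}$ vertices [Rényi, Sulanke, 1963].

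## Description of the function l(ε) and its proof

For an interval $I=[s;t]$ define its *gain* at slope $v\ge0$, and the largest gain, by
$$g_v(I)=|f(t)-f(s)|-v|I|,\qquad \varphi(v)=\max_{I\subset[0;1]}g_v(I).$$
The function φ is convex and nonincreasing, $\varphi(0)=R$, and $\varphi(v)\to0$ as $v\to\infty$. Hence it strictly decreases while it is positive, and $l$ is its inverse.

Call $I\subset[0;1]$ *$v$-extremal* if $g_v(I)=\varphi(v)$. Then $-|I|$ is a subgradient of φ at $v$, so extremal lengths do not increase with $v$. If the $v$-extremal interval is unique, φ is differentiable at $v$. The function φ is affine on a range of slopes exactly when one interval is extremal throughout that range.

Let $N(\varepsilon)$ be the number of maximal affine pieces of $l$ on $[\varepsilon;R]$, with $N(\varepsilon)=\infty$ if finitely many pieces do not cover this interval. Then $N(\varepsilon)$ is the least number of pairs in (2) that reproduce $l$ on $[\varepsilon;R]$. In particular, $2N(\varepsilon)$ suitable trial points suffice.

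**Proposition 1.** *If a nonconstant $f\in C[0;1]$ is differentiable on $(0;1)$, then $l$ can be affine only on intervals where $l(\varepsilon)=|f(1)-f(0)|-\varepsilon$. The functions for which $l$ is affine on some interval form a meagre subset of $C[0;1]$.*

*Proof.* Let $[s;t]$ be extremal, with positive gain, for all $v\in[p;q]$, where $0<p<q$. If $t<1$, Fermat's rule gives $|f'(t)|=v$ for all these $v$, which is impossible. So $t=1$, and likewise $s=0$.

For rational $0<p<q$ and integer $j\ge1$, consider the functions for which φ is affine on $[p;q]$ and $\varphi(q)\ge1/j$. This set is closed, because $\varphi(v)$ is continuous in $f$. It contains no $C^1$ function with $f'(0)=0$, since extremality of $[0;1]$ would force $|f'(0)|\ge p$. Such functions are dense, so each of these countably many sets is nowhere dense. □

From now on $f=W$ is a standard Wiener process, extended to the whole line. The letter $C$ denotes constants. We use three known facts.

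**(F1)** [Williams, 1974]. For $v>0$, the maximum of $W(t)-vt$ over $t\ge0$ is attained once and is exponential with rate $2v$. Given its value $h$, the path before the maximum is a Wiener process with drift $+v$ stopped at level $h$. The increments after the maximum are independent of the path before it.

**(F2)** [Groeneboom, 1983]. The slopes $z$ and lengths $b$ of the faces of the concave majorant of $W$ on $[0;\infty)$ form a Poisson process with intensity
$$(2\pi b)^{-1/2}e^{-z^2b/2}\,dz\,db,\qquad z,b>0, \tag{3}$$
and $\max_{t\ge0}(W(t)-ut)=\sum b(z-u)^+$ for $u>0$. Thus the slopes have intensity $dz/z$, and $z^2b$ has the $\chi_1^2$ law given $z$.

**(F3)** [Pitman, Ross, 2012, Theorem 1 and Proposition 13, with scaling]. The concave majorant of $W$ on a bounded interval is piecewise linear. Almost surely it has finitely many faces with slopes in any bounded set.

**Lemma 1.** *For an interval $J$ and $v,h,D>0$,*
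$$\mathbf P\{g_v([s;t])\ge h\text{ for some }s\in J,\ t\ge s\}\le C(1+v^2|J|)e^{-2vh}, \tag{4}$$
$$\mathbf P\{g_v(I)\ge0\text{ for some }I\text{ with an endpoint in }J,\ |I|\ge Dv^{-2}\}\le C(1+v^2|J|)e^{-D/2}. \tag{5}$$
*The following product rule also holds. The probability that $J$ contains, in a prescribed order, several intervals with disjoint interiors, each satisfying a condition $g_v\ge h$ with its own $v$ and $h$, is at most the product of the bounds (4).*

*Proof.* By scaling take $v=1$, and cover $J$ by unit intervals. For $s\in[m-1;m]$ and $\sigma=\pm1$,
$$\sigma(W(t)-W(s))-(t-s)\le \operatorname{osc}_{[m-1;m]}W+\max_{t'\ge m}\big(\sigma(W(t')-W(m))-(t'-m)\big).$$
The two terms are independent. The first has all exponential moments, and the second is exponential with rate 2. This gives (4).

An interval in (5) has $g_{v/2}\ge D/(2v)$, so (5) follows from (4) and time reversal. The product rule follows from the strong Markov property at the first moment when an interval of the required kind is completed. □

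Fix $v>0$ and a sign σ, and put $Y(t)=\sigma W(t)-vt$. An interval $S=[s;t]$, $s<t$, is a *$v$-segment* of sign σ if
$$Y(s)=\min_{(-\infty;t]}Y,\qquad Y(t)=\max_{[s;\infty)}Y.$$
This is a continuous version of the maximal scoring subsequences of [Ruzzo, Tompa, 1999]. By the uniqueness in (F1), applied at rational points, distinct $v$-segments of one sign almost surely have disjoint interiors.

The *mark* of $S$ consists of its height $x=v\,g_v(S)$, its scaled length $y=v^2|S|$, and its profile
$$G_S(u)=\max_{s'\le s,\ t'\ge t}\big(\sigma(W(t')-W(s'))-u(t'-s')\big),\qquad 0<u\le v.$$

**Lemma 2.** *Consider the mean measure of the marks of the $v$-segments of both signs that start in $[0;1]$. The height has density*
$$p(x)=\frac{8v^2}{e^{2x}-1},\qquad x>0.$$
*Given $x$, the variable $y$ has the law of*
$$y(x)=\sum_{j\ge1}a_j\xi_j,\qquad a_j=\frac{2}{1+\pi^2j^2/x^2}, \tag{6}$$
*where the $\xi_j$ are independent standard exponential variables. Finally,*
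$$G_S(u)=\frac xv+\frac y{v^2}(v-u)+T_S(u),\qquad T_S(u)=\sum b(z-u)^+, \tag{7}$$
*where the "kinks" $(z,b)$ are independent of $(x,y)$ and form a Poisson process on $\{z<v\}$ with twice the intensity (3).*

*Proof.* By scaling and symmetry take $v=1$ and $\sigma=1$. By stationarity, the mean measure weighted by $y$ is the law of the mark of the segment covering 0, on the event that there is one.

The processes $Y(t)$ and $-Y(-t)$, $t\ge0$, are independent and have drift $-1$. Let $x_1,x_2$ be their maxima. The origin is covered exactly when the first stays above $-x_2$ until its maximum and the second stays above $-x_1$ until its maximum. In that case $x=x_1+x_2$, and $y$ is the sum of the two times of maximum.

Put $\kappa=\sqrt{1+2q}$. For a Wiener process with drift $+1$, the exit time from $(-x_2;x_1)$, on the event of exit at $x_1$, has Laplace transform $e^{x_1}\sinh(\kappa x_2)/\sinh(\kappa x)$. By (F1), the integral of $ye^{-qy}$ against the mean measure therefore has the following density in $x$:
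$$4e^{-x}\int_0^x\frac{\sinh(\kappa a)\sinh(\kappa(x-a))}{\sinh^2\kappa x}\,da
=2e^{-x}\,\frac{x\cosh\kappa x-\kappa^{-1}\sinh\kappa x}{\sinh^2\kappa x}
=-\frac{\partial}{\partial q}\,\frac{2e^{-x}\kappa}{\sinh\kappa x}.$$
Integration from $q$ to ∞ removes the weight $y$. By Euler's product for the hyperbolic sine, the result is
$$\frac4{e^{2x}-1}\cdot\frac{\kappa\sinh x}{\sinh\kappa x}=\frac4{e^{2x}-1}\prod_{j\ge1}(1+qa_j)^{-1}.$$
Adding the two signs gives $p(x)$ and (6). (The transform $\kappa\sinh x/\sinh\kappa x$ also occurs in [Faggionato, 2009, Lemma 1].)

For $u\le1$, the profile is the sum of the two one-sided maxima at slope $u$. In the representation (F2), the faces with $z>1$ give the affine part of (7). The faces with $z<1$ depend only on the increments after the two maxima. By (F1) they are independent of $(x,y)$ and of the event that 0 is covered. □

We record some consequences of (6). The mean $\mathbf Ey(x)=x\coth x-1$ is 1-Lipschitz in $x$. Also $a_j\le2$, and comparison with an integral gives $x-4\le\sum a_j^2\le x$. By Bernstein's inequality,
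$$\mathbf P\{|y(x)-\mathbf Ey(x)|>h\}\le2\exp\big(-C^{-1}\min\{h^2/x,\,h\}\big). \tag{8}$$

If $y'(x)$ is an independent copy of $y(x)$, then
$$\psi(x):=\mathbf E\,(y'(x)-y(x))^+=\sqrt{x/\pi}+O(x^{-1/2}),\qquad x\to\infty. \tag{9}$$
Indeed, $\xi_j'-\xi_j$ has the law of $\sqrt{2\xi_j}\,Z$ with an independent standard normal $Z$. Hence $\psi(x)=\mathbf E\sqrt{V/\pi}$ with $V=\sum a_j^2\xi_j$. Here $\mathbf EV=x+O(1)$ and $\operatorname{Var}V\le4\,\mathbf EV$. It remains to apply the inequality $|\sqrt a-1-(a-1)/2|\le(a-1)^2/2$ to $a=V/\mathbf EV$.

**Proposition 2.** *Let $f$ be a standard Wiener process on $[0;1]$, and put $\lambda=\ln(1/\varepsilon)$. Almost surely $N(\varepsilon)<\infty$ for all $\varepsilon\in(0;R)$. Moreover, almost surely, as $\varepsilon\to0$ we have $l(\varepsilon)\sim\lambda/\varepsilon$ and*
$$N(\varepsilon)=\frac4{3\sqrt\pi}\,\lambda^{3/2}+2\lambda+O(\lambda^{3/4+\alpha})\quad\text{for every }\alpha>0. \tag{10}$$

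*Proof.* We count the corners of φ.

**Step 0. Finiteness.** Fix $V>0$. Since $W$ is not Lipschitz, $\varphi(V)>0$. By uniform continuity there is an integer $j$ such that all $v$-extremal intervals with $v\le V$ are longer than $1/j$. Each of them contains a point $m\in\{1/j,\dots,(j-1)/j\}$.

On $[0;V]$ the function φ is therefore the maximum, over these $m$ and both signs, of
$$\max_{m\le t\le1}\big(\sigma(W(t)-W(m))-v(t-m)\big)+\max_{0\le s\le m}\big(\sigma(W(m)-W(s))-v(m-s)\big).$$
By (F3) each summand has finitely many affine pieces on $[0;V]$. So does φ.

**Step 1. Notation.** Fix $0<\gamma<1/100$. Let Λ be a large power of 2, and consider slopes in $[e^\Lambda;e^{2\Lambda}]$. Put
$$Q=\Lambda^\gamma,\qquad \delta=\Lambda^{-7},\qquad w=Q^2\Lambda^{-1/2},\qquad r=Q^{-2}\Lambda^{-1/2}.$$
The *grid slopes* are $v_i=e^{\Lambda+i\delta}$, $0\le i\le\Lambda^8$. Put $d_v=\Lambda^2v^{-2}$ and $d=d_{v_0}$. Divide $[0;1]$ into $n=\lceil e^\Lambda\rceil$ equal *blocks*.

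An interval $I$ is *$v$-high* if it starts in $[0;1]$ and
$$v\,g_v(I)\ge H(v):=\tfrac12\ln(4v^2/Q).$$
A high $v$-segment is a $v$-segment that is $v$-high. By Lemma 2, their mean number is $(1+o(1))Q$.

A quantity is *negligible* if it is $O(\Lambda^{-a})$ for every $a$, uniformly over the grid. Polynomially many events of negligible probability can be discarded together.

**Step 2. Regularity.** Outside an event of negligible probability, the following hold for all grid slopes $v,v'$.

(a) Every interval with an endpoint in $[0;1]$ and $g_v\ge0$ is shorter than $d_v$.

(b) Every $v$-high interval lies at distance more than $d$ from all ends of blocks.

(c) Every high $v$-segment $S$ has $|x-\ln v|\le Q$ and $|y-\ln v|\le Q\sqrt\Lambda$. It has at most $Q$ kinks in $[v/e;v]$, and $uT_S(u)\le Q$ for all grid slopes $u\le v$.

(d) No block contains two high $v$-segments. No block contains both a high $v$-segment and a high $v'$-segment with $\ln(v'/v)\ge w$.

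Property (a) follows from (5). Given (a), the bound (4) shows that (b) fails for a given $v$ with probability $O(Qnd)$.

For (c), the mean number of offending segments is negligible. This follows from Lemma 2, the bound (8), the Poisson tail bound, and the fact that $uT_S(u)$ is stochastically dominated by a sum of two independent exponential variables of rate 2.

For (d), suppose that one block contains a high $v$-segment $S$ and a high $v'$-segment $S'$, where $v\le v'$. There are three cases.

*The interiors are disjoint.* By the product rule this has probability $O(n(Q/n)^2)$.

*They overlap and have opposite signs.* On every initial or terminal part of a segment of sign σ, the increment of $\sigma W$ is positive. So one segment lies strictly inside the other. Let $u$ be the slope of the outer segment and $u'$ that of the inner one.

Deleting the inner segment leaves two pieces of the outer one, and one of them has $u\,g_u\ge H(u)/2$. By (a) and (c) we need only consider slopes with $(u')^{-2}\le d_u$. Cover $[0;1]$ by $O(1/d_u)$ intervals of length $2d_u$, so that every interval of length at most $d_u$ lies in one of them. The product rule bounds the probability by
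$$Cd_u^{-1}\cdot Qd_u\cdot\Lambda^2e^{-H(u)},$$
which is negligible.

*They overlap and have the same sign.* If $v=v'$, they coincide. If $v<v'$, then $S'\subset S$, because an initial or terminal part of $S'$ protruding from $S$ would increase the gain of $S$ at slope $v$. Thus $g_v(S)\le G_{S'}(v)$. With $\rho=v/v'$, formula (7) and property (c) give
$$\ln v-Q\le\rho(2-\rho)\ln v'+2Q+(1-\rho)Q\sqrt\Lambda.$$
Since $\rho(2-\rho)=1-(1-\rho)^2$ and $\rho(2-\rho)\ln(1/\rho)\le1$, we obtain
$$(1-\rho)^2\Lambda\le3Q+1+(1-\rho)Q\sqrt\Lambda.$$
For large Λ this forces $1-\rho\le2Q/\sqrt\Lambda$, so $\ln(v'/v)<w$. This proves (d).

**Step 3. Poisson approximation.** Let $\mathcal P_i$ be the collection of marks of the high $v_i$-segments, with profiles restricted to $[v_0;v_i]$. Its mean measure $\mathsf m_i$ is given by Lemma 2. On an extension of the probability space we construct Poisson processes $\Pi_i$ with three properties:

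1. $\mathcal P_i=\Pi_i$ for all $i$, outside an event of negligible probability;
2. families of the $\Pi_i$ whose index sets are at mutual distances at least $w/\delta$ are jointly independent;
3. the intensity of $\Pi_i$ differs negligibly from $\mathsf m_i$ in total variation.

In each block, define segments and profiles with all extrema restricted to that block. The *record* of the block lists the indices $i$ and the marks of those high $v_i$-segments that lie farther than $d$ from its ends. A record that violates (d) is replaced by the empty one.

The records are independent and identically distributed. Under (a), (b) and (d) they list exactly the collections $\mathcal P_i$. Indeed, by (a), both the defining property of a segment and its restricted profile depend only on the path within distance $d$ of it.

By (4), a record is nonempty with probability $q\le C\Lambda^9/n$. By Le Cam's coupling [Le Cam, 1960], the nonempty records coincide with a Poisson process of records, except with probability at most $nq^2$. Let $\Pi_i$ consist of the marks with index $i$ in this process. Each record has at most one such mark, and its indices differ by less than $w/\delta$. Hence $\Pi_i$ is Poisson, and properties 1 and 2 hold.

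The distance in property 3 is at most $\mathbf E[|\mathcal P_i|+|\Pi_i|;\ \mathcal P_i\ne\Pi_i]$. By the Cauchy–Schwarz inequality it suffices to bound both second moments by powers of Λ. The count $|\Pi_i|$ is Poisson with mean at most $nq$.

For $|\mathcal P_i|$, divide $[0;1]$ into $O(Q)$ intervals $J$ on which the bound (4) for a $v_i$-high interval is at most $1/2$. By the product rule, $J$ contains $j$ high segments of a given sign with probability at most $2^{-j}$. At most one more segment of that sign starts in $J$. So $\mathbf E|\mathcal P_i|^2=O(Q^2)$, and property 3 follows.

Thus, up to a negligible probability, each $\mathcal P_i$ and each $\Pi_i$ may be treated as Poisson with intensity $\mathsf m_i$. In particular, we may add one more property to (a)–(d):

(e) Each $\mathcal P_i$ has at most $3Q$ marks. Their heights are distinct, and the largest is at least $H(v_i)+1$.

**Step 4. The function φ as an envelope.** Assume (a)–(e). An extremal interval at distance more than $d$ from 0 and 1, for any slope $u\ge v_0$, is a $u$-segment. The required inequalities hold inside $[0;1]$ by extremality and outside it by (a).

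At a grid slope $v$, every extremal interval is $v$-high by (b) and (e). It is therefore the unique highest $v$-segment. So $v$ is not a corner, and by (c) the value $\varphi(v)$ and the extremal length $\tau(v)$ satisfy
$$v\varphi(v)=\ln v+O(Q),\qquad v^2\tau(v)=\ln v+O(Q\sqrt\Lambda). \tag{11}$$

Let $v'<v$ be grid slopes with $\ln(v/v')\le r$. We claim that
$$\varphi(u)=\max\{G_S(u):S\text{ is a high }v\text{-segment}\},\qquad v'\le u\le v. \tag{12}$$
By (a) and (b), the intervals realizing these profiles lie in $[0;1]$. This gives "$\ge$".

Conversely, let $I$ be $u$-extremal. Then $|I|\le\tau(v')$ and $\varphi(u)\ge\varphi(v)+(v-u)\tau(v)$. By (11),
$$v\,g_v(I)\ge v\varphi(v)-v(v-u)(\tau(v')-\tau(v))\ge H(v)+1-O(rQ\sqrt\Lambda)\ge H(v).$$
So $I$ is $v$-high, and by (b) it is a $u$-segment of some sign σ. Choose $S\subset I$ with the largest increment of $\sigma W(t)-vt$. Extending $I$ does not increase the signed gain at slope $u$, and hence not at slope $v\ge u$ either. Thus $S$ is a high $v$-segment, and $\varphi(u)\le G_S(u)$. This proves (12).

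By (c) and (e), the right side of (12) is a maximum of $O(Q^2)$ affine functions. Since $w/r=Q^4$, for large Λ we conclude:
$$\varphi\text{ has at most }Q^7\text{ corners in any subinterval of }[e^\Lambda;e^{2\Lambda}]\text{ of logarithmic length }2w. \tag{13}$$

**Step 5. One cell of the grid.** Let $K_i$ be the number of corners in $(v_{i-1};v_i)$ of the upper envelope of the profiles in $\Pi_i$, with $K_i=0$ if $\Pi_i$ is empty. We show that
$$\mathbf P\{K_i\ge2\}=O(\Lambda^4\delta^2),\qquad 
\mathbf P\{K_i\ge1\}=\delta\Big(2\sqrt{\frac{\ln v_i}\pi}+2+O(\Lambda^{-1/2})\Big). \tag{14}$$

We may take the intensity to be $\mathsf m_i$. Put $v=v_i$ and $u=v(1-\theta)$, where $0\le\theta\le\theta_0=1-e^{-\delta}$. Until its first kink, the function $vG_S$ equals $x+y\theta$. Each kink adds $v^2b$ to its slope in θ.

By (8) and (F2), all these slopes lie in $[0;\Lambda^2]$, except with negligible probability. Then only marks whose heights are within $\eta=\Lambda^2\delta$ of the largest can reach the envelope.

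Let $x_1>x_2>\dots$ be the heights, let $y_1,y_2,\dots$ be the corresponding scaled lengths, and put $F(x)=\int_x^\infty p$. For $x\ge H(v)$, up to negligible relative errors,
$$F(x)=4v^2e^{-2x},\qquad p(x)=2F(x).$$
The values $F(x_j)$ form a unit Poisson process on $[0;F(H(v))]$, and $F(H(v))\sim Q$. Hence
$$\mathbf P\{x_1-x_2\le\eta\}=O(\eta),\qquad \mathbf P\{x_1-x_3\le\eta\}=O(\eta^2).$$
The number of kinks of each mark in the cell is an independent Poisson variable with mean $2\delta$.

Outside an event of probability $O(\eta^2)$, one of two situations therefore occurs. Either only the top mark is within η of $x_1$, and it has at most one kink. Or exactly two marks are within η, and neither has a kink. In both situations $K_i=\mathbf 1_A+\mathbf 1_B\le1$, where
$$A=\{\text{the top mark has a kink in the cell}\},\qquad B=\{x_1-x_2<\min(\eta,\ \theta_0(y_2-y_1))\}.$$
This proves the first relation in (14).

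Clearly $\mathbf P(A)=2\delta+O(\delta^2)$. The joint density of the two largest heights gives
$$\mathbf P(B)=\int_{H(v)}^\infty p(x)e^{-F(x)}\int_0^\eta p(x+h)\,\mathbf P\{\theta_0(y'(x)-y(x+h))>h\}\,dh\,dx.$$
The region $x>3\Lambda$ contributes negligibly. Elsewhere $p(x+h)=p(x)(1+O(\eta))$.

Using the same $\xi_j$ in (6), we have $y(x)\le y(x+h)\le y(x+\eta)$ and $\mathbf E(y(x+\eta)-y(x))\le\eta$. Since $\eta/\theta_0\ge\Lambda^2$, the bound (8) shows that truncation at $h=\eta$ has a negligible effect. Consequently,
$$\int_0^\eta\mathbf P\{\theta_0(y'(x)-y(x+h))>h\}\,dh=\theta_0\big(\psi(x)+O(\eta)\big).$$
Substitute $a=F(x)$, so that $x=\ln v+O(1+|\ln a|)$, and use (9):
$$\mathbf P(B)=\delta\Big(\sqrt{\frac{\ln v}\pi}\int_0^\infty2ae^{-a}\,da+O(\Lambda^{-1/2})\Big).$$
The integral equals 2, and $\eta^2=\delta\Lambda^{-3}$. This proves (14).

**Step 6. Summation.** Let $K(v)$ be the number of corners of φ in $(0;v]$, and put $X_i=\min(K_i,1)$. By (12) and (14), with probability $1-O(\Lambda^{-2})$,
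$$K(v_j)-K(v_0)=X_1+\dots+X_j\quad\text{for all }j.$$

Divide the indices into consecutive groups of size $\lceil w/\delta\rceil$, the last possibly shorter. There are at most $\Lambda^{3/2}$ groups. Truncate the sum of the $X_i$ over each group at $Q^7$. By (13), truncation changes these sums only with negligible probability, and so changes their means negligibly.

By Step 3, the truncated sums over the even groups are independent, and so are those over the odd groups. Hoeffding's inequality shows that, except with negligible probability, all their partial sums are within $2\Lambda^{3/4}Q^8$ of their means. Put
$$\Phi(z)=\int_0^z\Big(2\sqrt{a/\pi}+2\Big)da=\frac4{3\sqrt\pi}z^{3/2}+2z.$$
By (14), these means equal the corresponding increments of $\Phi(\ln v)$ up to $O(\sqrt\Lambda)$. Within one group, both $K(v)$ and $\Phi(\ln v)$ vary by $O(Q^7)$. Thus, with probability $1-O(\Lambda^{-2})$,
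$$|K(v)-K(e^\Lambda)-\Phi(\ln v)+\Phi(\Lambda)|\le C\Lambda^{3/4+8\gamma},\qquad e^\Lambda\le v\le e^{2\Lambda}.$$

Apply the Borel–Cantelli lemma over the powers of 2, and use Step 0 for the initial range of slopes. Almost surely,
$$K(v)=\Phi(\ln v)+O(\ln^{3/4+8\gamma}v). \tag{15}$$

By (11) and monotonicity, $v\varphi(v)\sim\ln v$ almost surely. Therefore $l(\varepsilon)\sim\lambda/\varepsilon$ and $\ln l(\varepsilon)=\lambda+O(\ln\lambda)$. Finally, $N(\varepsilon)=K(l(\varepsilon))+O(1)$ and $\Phi(\ln l(\varepsilon))=\Phi(\lambda)+O(\sqrt\lambda\ln\lambda)$. Letting γ tend to zero along a sequence gives (10). □

REMARK 1. The two terms of (10) come from the events $B$ and $A$ of Step 5. The first counts the values of ε at which the extremal pair moves to another part of the path. The second counts those at which one point of the pair stays and the other jumps.

REMARK 2. If ω is the modulus of continuity of $W$ on $[0;1]$, then $\varphi(v)=\max_{0\le h\le1}(\omega(h)-vh)$. So the least concave majorant of ω is polygonal, and its vertices correspond to the affine pieces of φ. By (11) and (15), the number of its vertices in $[h;1]$ is almost surely
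$$\frac13\sqrt{\frac2\pi}\,\ln^{3/2}\frac1h+\ln\frac1h+O\Big(\ln^{3/4+\alpha}\frac1h\Big),\qquad h\to0.$$

By Proposition 2, some set of $O(\lambda^{3/2})$ trial points makes the estimate (2) exact on $[\varepsilon;R]$. We now show that a method which has to search for such points needs far more trials, even to reach a fixed fraction of $l(\varepsilon)$.

**Proposition 3.** *Let $f$ be a standard Wiener process on $[0;1]$, let $0<\beta\le2$, and put $k=\lfloor\varepsilon^{-\beta}\rfloor$. Suppose that $u_0,\dots,u_k$ are chosen sequentially from the observed values, by any rule that may be randomized and may depend on ε. Then for every $c>\beta/2$,*
$$\mathbf P\{l_k(\varepsilon)\ge c\,l(\varepsilon)\}\to0,\qquad\varepsilon\to0.$$
*For a suitable nonadaptive choice of points, $l_k(\varepsilon)/l(\varepsilon)\to\beta/2$ in probability.*

*Proof.* Since $l(\varepsilon)\sim\lambda/\varepsilon$, for the first claim it suffices to show that $\mathbf P\{l_k(\varepsilon)\ge v\}\to0$ for $v=c\lambda/\varepsilon$ and every $c>\beta/2$. Choose $a>0$ with $2(1-2a)c>\beta$.

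Divide $[0;1]$ into equal cells of length $D\in[\lambda^2v^{-2};2\lambda^2v^{-2}]$. Write $W=U+B$, where $U$ interpolates $W$ linearly at the ends of the cells. The process $B$ consists of independent Brownian bridges and is independent of $U$.

By (5), with probability tending to one, all intervals of length at least $D$ have $g_{av}<0$. On this event $|U'|\le av$. If also $l_k(\varepsilon)\ge v$, then two trial points $s<t$, in one cell or in adjacent cells, satisfy
$$|B(t)-B(s)|-(1-a)v(t-s)\ge\varepsilon. \tag{16}$$

Let $q$ be the probability that the union of two given adjacent cells contains a pair satisfying (16). If $|U'|\le av$, such a pair has $g_{(1-2a)v}\ge\varepsilon$. The independence of $U$ and $B$, together with (4), gives
$$q\le C\lambda^2\varepsilon^{2(1-2a)c}.$$

Give the method all of $U$ in advance, and reveal the whole bridge in a cell at the first visit to that cell. The bridges in unvisited cells remain independent of the history. So, given the history, a newly visited cell contains a pair (16), alone or together with a still unvisited neighbor, with probability at most $3q$. Any pair of trial points satisfying (16) in the same or adjacent cells produces this event at the earlier of its cells. The total probability is at most $3(k+1)q\to0$.

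For the second claim take $u_i=i\Delta$ with $\Delta=2\varepsilon^2/(\beta\lambda)$. For small ε these points lie in $[0;1]$. The largest absolute value of the $k$ independent increments is $(1+o(1))\sqrt{2\Delta\ln k}=(2+o(1))\varepsilon$ in probability. Hence
$$l_k(\varepsilon)\ge(1+o(1))\,\varepsilon/\Delta=(\beta/2+o(1))\,\lambda/\varepsilon,$$
and the first claim gives the matching upper bound. □

REMARK 3. The guarantee of ε-accuracy in [Zabotin, Chernyshevskij, 2019] assumes that the working constant is eventually at least $2l(\varepsilon)$. That constant equals $\mu_kl_k(\varepsilon)$, or a parameter ν when $l_k(\varepsilon)\le0$. Suppose that ν and a bound $\mu\ge2$ on the $\mu_k$ do not depend on ε. By Proposition 3, for every $0<\beta<4/\mu$ the inequality fails on a Wiener path throughout the first $\varepsilon^{-\beta}$ steps, with probability tending to one. This concerns the sufficient condition only, not the actual error of the algorithm.

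We conclude with two examples.

EXAMPLE 1. For $f(t)=\sqrt t$ on $[0;1]$ we have $l(\varepsilon)=1-\varepsilon$ when $1/2\le\varepsilon\le1$. This is the trivial piece allowed by Proposition 1. For $\varepsilon\le1/2$ the extremal interval is $[0;4\varepsilon^2]$, and $l(\varepsilon)=1/(4\varepsilon)$ (cf. [Vanderbei, 1999]). In this range any finite set of trials makes (2) exact for only finitely many ε.

EXAMPLE 2. Let $f=f_0+\rho W$, where $f_0$ is any fixed Lipschitz function and $\rho>0$ is arbitrarily small. By the Cameron–Martin theorem, the law of $(f-f(0))/\rho$ is equivalent to the Wiener measure. Replacing ε by $\varepsilon/\rho$ changes $\Phi(\lambda)$ by $O(\sqrt\lambda)$. Hence almost surely $l$ is piecewise linear, $l(\varepsilon)\sim\rho^2\lambda/\varepsilon$, and (10) holds with the same two coefficients, whatever $f_0$ and ρ are.
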